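\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ed}{E_{\mathrm{det}}}
\newcommand{\Er}{E_{\mathrm{ran}}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{A}{Assumption}

\title{Tight Accuracy Bounds on a Mesh for Derivative-Free Composite Multiobjective Optimization in the H\"older Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

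\begin{document}
\maketitle

\begin{abstract}
The partially derivative-free proximal method of Amaral, Assun\c{c}\~ao and Souza rests on the estimate $\mathcal O(M\lambda^\beta\sqrt n)$ for the error of finite differences with step $\lambda$, when the gradient is $\beta$-H\"older with constant $M$. We determine how far this estimate can be improved when the function, possibly nonconvex, can be evaluated only on the mesh $\lambda\Z^n$ and its smoothness constants are known. With $N\ge n^2$ adaptive exact evaluations, $n\ge2$ and $q=\min\{n,\ln N\}$, the smallest worst-case error is, up to absolute constants,
\[
M\lambda^\beta n^{\frac12}\,q^{-\frac{1-\beta}{2}}
\qquad\text{and}\qquad
M\lambda^\beta n^{\frac{\beta}{1+\beta}}\,q^{-\frac{\beta(1-\beta)}{2(1+\beta)}}
\]
for deterministic schemes and for randomized schemes with success probability $2/3$, respectively. A randomized scheme with $2n$ evaluations already has error $\mathcal O(M\lambda^\beta n^{\beta/(1+\beta)})$. The same quantities govern the computation of $\epsilon$-Pareto critical points from mesh values. For $\beta<1$, $\lambda=n^{-a}$, small fixed $\epsilon$ and all other parameters fixed, there are three distinct thresholds. The number of evaluations passes from $\mathcal O(n)$ to $\exp(n^{\Omega(1)})$ as $a$ falls below $\frac1{2\beta}$ for deterministic methods, and below $\frac1{1+\beta}$ for randomized methods. For $a<\frac12$ and large $n$, no finite budget suffices.
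\end{abstract}

\section{Introduction}\label{sec:intro}

In multiobjective optimization one seeks points at which no objective can be improved without harming another. Descent methods for this task, from steepest descent \cite{FS} to proximal gradient methods \cite{TFY}, build a first-order model of each objective. If derivatives are unavailable, the models must be obtained from function values, most often by finite differences.

We consider the composite problem
\begin{equation}\label{P}
\min_{x\in\R^n}F(x),\qquad F_j\coloneqq f_j+h_j,\quad j\in\J\coloneqq\{1,\dots,m\}.
\end{equation}
Each $f_j$ is differentiable and possibly nonconvex. Each $h_j$ is the sum of a finite convex function and the indicator of a common nonempty closed convex set $\mathcal C$. Amaral, Assun\c{c}\~ao and Souza \cite{AAS}, extending a scalar method of Grapiglia \cite{Gra}, proposed a partially derivative-free proximal method (PDFPM) for \eqref{P} under the condition
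\begin{equation}\label{LH}
\|\nabla f_j(x)-\nabla f_j(y)\|\le L_j\|x-y\|+M_j\|x-y\|^{\beta_j}.
\end{equation}
They bound its number of iterations by $\mathcal O(\epsilon^{-(1+\beta)/\beta})$, where $\beta=\min_j\beta_j$. Gradient-based multiobjective methods in the H\"older setting have since been analyzed in \cite{MIY,CAAS,AAKS}.

Function values enter the analysis of PDFPM through one estimate \cite[Assumption~2 and Lemma~3.1]{AAS}: differences with step $\lambda$ approximate $\nabla f_j$ with error $\mathcal O(\sqrt n\,(L_j\lambda+M_j\lambda^{\beta_j}))$. For Lipschitz gradients the factor $\sqrt n$ is classical \cite{KLT,BCCS} and mild. For H\"older gradients it calls for a step of order $n^{-1/(2\beta)}$. It also places a factor $n^{(1-\beta)/(2\beta)}$ in the constant of the iteration bound \cite[Theorem~4.2]{AAS}. For the exponent $\beta=0.003$, which occurs in the experiments of \cite{AAS}, this factor is about $n^{166}$.

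If arbitrarily small steps are available, the gradient error can simply be made negligible. They are not available when the variables are stored in fixed-point format or are granular \cite{ALT}. The objective of this work is to find what can be achieved at a given resolution. We allow any algorithm that evaluates the functions $f_j$, exactly and adaptively, at points of the mesh $\lambda\Z^n$.

Earlier results on derivative-free accuracy concern other models. Random directions and random orthogonal frames are known to reduce the bias of difference formulas \cite{BCCS,KMRTV}, but they use points off the mesh. Lower bounds for gradient estimation under stochastic noise are given in \cite{AH,LLZ}, and lower bounds for optimization under adversarial noise in \cite{RL,JLGJ}. For exact values at arbitrary points and Lipschitz gradients, Xia and Yuan \cite{XY} and Peng, Tang and Jia \cite{PTJ} show that the count $n\epsilon^{-2}$ is optimal in high dimension. Exponential gaps between deterministic and randomized methods are known for Goldstein stationarity of Lipschitz functions \cite{Kor,DY}. To our knowledge, the accuracy attainable on a mesh under H\"older smoothness has not been determined before.

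We determine the optimal gradient error up to absolute constants, for every concave unbounded modulus of continuity, including \eqref{LH}, and every budget $N\ge n^2$ (Theorems~\ref{th:det}, \ref{th:ran} and~\ref{th:lowgrad}). Table~\ref{tab} displays the purely H\"older case. Among deterministic schemes of polynomial cost, the estimate of \cite{AAS} can be improved by exactly a logarithmic factor. Randomization replaces $n^{1/2}$ by $n^{\beta/(1+\beta)}$ with no more evaluations than central differences, and no scheme of polynomial cost lowers this exponent. The values on the mesh do determine the gradient up to the smaller factor $n^{\beta/2}$, but for fixed $\beta<1$ exponentially many of them are needed. All these factors coincide when $\beta=1$.

\begin{table}[ht]
\centering
\caption{Gradient error on $\lambda\Z^n$, in units of $M\lambda^\beta$. The first row gives upper bounds. The other rows give matching upper and lower bounds.}\label{tab}
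\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Evaluations & Deterministic & Randomized\\
\midrule
$2n$ & $n^{1/2}$ \ (\cite{AAS}) & $n^{\beta/(1+\beta)}$\\
$n^{k}$, with $k\ge2$ fixed & $n^{1/2}(\ln n)^{-\frac{1-\beta}2}$ & $n^{\beta/(1+\beta)}(\ln n)^{-\frac{\beta(1-\beta)}{2(1+\beta)}}$\\
$e^n$ or more & $n^{\beta/2}$ & $n^{\beta/2}$\\
\bottomrule
\end{tabular}
\end{table}

The same quantities determine the accuracy to which Pareto critical points of \eqref{P} can be computed from mesh values (Theorems~\ref{th:up} and~\ref{th:low}). The lower bound covers methods that never form a gradient, and the returned point may lie off the mesh. Unlike PDFPM, our method uses the smoothness constants. PDFPM, in turn, recenters its stencil at each iterate, so our model covers each of its gradient approximations but not an entire run. We therefore show separately that it attains the factor $n^{(1-\beta)/(2\beta)}$ when run with central differences and its largest admissible step (Proposition~\ref{prop:pdfpm}).

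Section~\ref{sec:pre} introduces the model and two auxiliary lemmas. Section~\ref{sec:method} presents the gradient approximations and the method. Section~\ref{sec:complex} contains the complexity bound and the lower bounds. Section~\ref{sec:appl} specializes them to the H\"older setting and to PDFPM, and Section~\ref{sec:concl} concludes.

\section{Notations and Auxiliary Results}\label{sec:pre}

The norm $\|\cdot\|$ is Euclidean, $\B_\rho$ is the closed ball of radius $\rho$ about the origin, $e_i$ is the $i$-th canonical vector, and $\Lambda\coloneqq\lambda\Z^n$ with $\lambda>0$. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change from line to line. In particular, they do not depend on $\beta$.

A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$, for instance $\omega(t)=Lt+Mt^\beta$. It is subadditive, the ratio $\bar\omega(t)\coloneqq\omega(t)/t$ is nonincreasing, and
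\begin{equation}\label{mod}
\min\{t/a,1\}\,\omega(a)\le\omega(t)\le\max\{t/a,1\}\,\omega(a),\qquad t\ge0,\ a>0.
\end{equation}
Let $\F_\omega$ be the class of differentiable $f:\R^n\to\R$ with $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$. Every $f\in\F_\omega$ satisfies
\begin{equation}\label{taylor}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\|y-x\|\,\omega(\|y-x\|).
\end{equation}

\begin{definition}[{\cite[Definition~2]{AAS}}]
A point $x\in\mathcal C$ is \emph{$\epsilon$-Pareto critical} if the set $\sum_j\gamma_j(\nabla f_j(x)+\partial h_j(x))$ is at distance at most $\epsilon$ from the origin for some $\gamma\in\R^m_+$ with $\sum_j\gamma_j=1$.
\end{definition}

\begin{definition}
A \emph{mesh algorithm with budget $N$} makes at most $N$ adaptive evaluations. Each returns the exact value of one unknown function at one point of $\Lambda$, feasible or not. All other data are known, computation is free, and the output is any vector of $\R^n$. A randomized algorithm also uses a random seed that is independent of the instance.

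We denote by $\err_{\rm det}(N)$ the infimum of those $\eta$ for which some deterministic mesh algorithm with budget $N$ returns, for every $f\in\F_\omega$, a vector $g$ with $\|g-\nabla f(0)\|\le\eta$. For $\err_{\rm ran}(N)$, the algorithm may be randomized and must succeed with probability at least $2/3$ for every $f\in\F_\omega$.
\end{definition}

For $1\le q\le n$, we define
\begin{equation}\label{E}
\Ed(q)\coloneqq\lambda\sqrt n\;\bar\omega(\lambda\sqrt q),\qquad
\Er(q)\coloneqq\min_{R>0}\max\Big\{\omega(R),\ \lambda\sqrt n\;\bar\omega\big((\lambda R\sqrt q)^{1/2}\big)\Big\}.
\end{equation}
The first term in the maximum increases to infinity. The second is nonincreasing, and it is at least the first when $R=\lambda\sqrt n$. Hence they cross at a unique $R$, which attains the minimum. With $d\coloneqq(\lambda R\sqrt q)^{1/2}$ and $E=\Er(q)$, we have
\begin{equation}\label{Rd}
R\ge\lambda\sqrt n,\qquad d\le R,\qquad E=\omega(R)=\lambda\sqrt n\,\bar\omega(d),\qquad d\,\omega(d)=ER\sqrt{q/n}.
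\end{equation}
The symbol $\star$ stands for either ``det'' or ``ran''. Since $\bar\omega(t)\le\bar\omega(t/a)\le a\,\bar\omega(t)$ for $a\ge1$,
\begin{equation}\label{scale}
\omega(\lambda\sqrt n)\le E_\star(q)\le E_\star(p)\le\sqrt{q/p}\;E_\star(q),\qquad1\le p\le q\le n.
\end{equation}
For $\omega(t)=Mt^\beta$, solving for $R$ gives
\begin{equation}\label{Eholder}
\Ed(q)=M\lambda^\beta n^{\frac12}q^{-\frac{1-\beta}2},\qquad
\Er(q)=M\lambda^\beta n^{\frac\beta{1+\beta}}q^{-\frac{\beta(1-\beta)}{2(1+\beta)}}.
\end{equation}

Besides Hoeffding's inequality, we use three standard facts.
\begin{itemize}
\item[(F1)] If $u$ is uniform on the unit sphere of $\R^n$ and $\psi$ is $K$-Lipschitz on that sphere, then $\Pr(|\psi(u)-\mathbb E\psi(u)|>t)\le2e^{-cnt^2/K^2}$ \cite[Theorem~5.1.4]{Ver}.
\item[(F2)] Let $V$ be a function of independent variables, and let $V_i$ be its infimum over the $i$-th variable. If $\sum_i(V-V_i)^2\le K^2$ always, then $\Pr(V-\mathbb EV>t)\le e^{-t^2/(2K^2)}$ \cite[Theorem~6.7]{BLM}.
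\item[(F3)] The unit sphere has a $\delta$-net of at most $(1+2/\delta)^n$ points. The operator norm of a matrix $W$ is at most $2\max\langle Wa,b\rangle$, where $a$ and $b$ range over a $\frac14$-net \cite[Sections~4.2 and~4.4]{Ver}.
\end{itemize}

Both the upper and the lower bounds need to insert a smooth function between two families, with a constant free of the dimension. The next lemma is a known form of Ilmanen's lemma. The statement and the envelope argument come from Kry\v{s}tof \cite{Kry} and Azagra and Mudarra \cite{AM}. We include a proof for completeness.

\begin{lemma}\label{lem:insert}
Let $\mu$ be a modulus. Let $\mathcal L^-,\mathcal L^+\subset\F_\mu$ be nonempty, with $\ell^-\le\ell^+$ for all $\ell^\pm\in\mathcal L^\pm$. Then there is $\phi\in\F_{6\mu}$ with $\ell^-\le\phi\le\ell^+$ for all $\ell^\pm\in\mathcal L^\pm$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$ and $h\in\R^n$, put
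\[
A_{t,h}\psi(x)\coloneqq t\psi(x+(1-t)h)+(1-t)\psi(x-th),\qquad \eta_{t,h}\coloneqq t\|h\|\mu(\|h\|).
\]
These linear operators are monotone, commute with each other, and preserve constants. For $\psi\in\F_\mu$,
\[
|A_{t,h}\psi(x)-\psi(x)|=t(1-t)\Big|\int_0^1\langle\nabla\psi(x+a(1-t)h)-\nabla\psi(x-ath),h\rangle\,da\Big|\le\eta_{t,h}.
\]
Let $\mathcal S$ consist of all real functions $\psi$ that lie below every member of $\mathcal L^+$ and satisfy $\psi\le A_{t,h}\psi+\eta_{t,h}$ for all $t,h$. Then $\mathcal L^-\subset\mathcal S$, and the pointwise supremum $\phi$ of $\mathcal S$ belongs to $\mathcal S$.

Fix $t,h$ and let $\psi=A_{t,h}\phi-\eta_{t,h}$. We have $\psi\le A_{t,h}\ell^+-\eta_{t,h}\le\ell^+$. Since the operators commute, $\psi$ inherits from $\phi$ the other inequalities that define $\mathcal S$. Thus $\psi\le\phi$, and so $|A_{t,h}\phi-\phi|\le\eta_{t,h}$ for all $t,h$.

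Fix $x$ and let $\phi_a(h)\coloneqq[\phi(x+ah)-\phi(x)]/a$ for $a>0$. The last inequality, with increment $ah$ and at the point $x+tah$, reads
\[
|\phi_a(h)-\phi_{ta}(h)|\le\|h\|\mu(a\|h\|).
\]
Hence $\phi_0\coloneqq\lim_{a\downarrow0}\phi_a$ exists, and $\mathcal R(x,h)\coloneqq\phi(x+h)-\phi(x)-\phi_0(h)$ satisfies $|\mathcal R(x,h)|\le\|h\|\mu(\|h\|)$. Moreover, $|A_{t,h}\phi_a-\phi_a|\le\eta_{t,ah}/a\to0$, so $\phi_0$ is affine. As $\phi_0(0)=0$, it is the derivative of $\phi$ at $x$. Finally, for $\|z\|=\|h\|$,
\[
\langle\nabla\phi(x+h)-\nabla\phi(x),z\rangle=\mathcal R(x,h+z)-\mathcal R(x,h)-\mathcal R(x+h,z)\le6\|h\|\mu(\|h\|).\qedhere
\]
\end{proof}

A first consequence is an approximation of Lasry--Lions type \cite{LL}.

\begin{lemma}\label{lem:split}
Let $r\in\F_\omega$ be odd and let $d>0$. There is an odd function $\tilde r$ with $12\bar\omega(d)$-Lipschitz gradient such that $|r-\tilde r|\le d\,\omega(d)$ and $\|\nabla r-\nabla\tilde r\|\le9\omega(d)$ on $\R^n$.
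\end{lemma}

\begin{proof}
For $y\in\R^n$, let
\[
\ell_y^\pm(x)=r(y)+\langle\nabla r(y),x-y\rangle\pm\big[\bar\omega(d)\|x-y\|^2+d\,\omega(d)\big].
\]
By \eqref{mod} and \eqref{taylor}, $\ell^-_y\le r\le\ell^+_z$ for all $y,z$. Lemma~\ref{lem:insert} with $\mu(t)=2\bar\omega(d)t$ gives a function $\tilde r$ with $12\bar\omega(d)$-Lipschitz gradient and $\ell_y^-\le\tilde r\le\ell_y^+$. Evaluating at $y$ gives the bound on $|r-\tilde r|$. For $\|h\|=d$,
\[
\langle\nabla\tilde r(y),h\rangle-6d\,\omega(d)\le\tilde r(y+h)-\tilde r(y)\le\ell_y^+(y+h)-\ell_y^-(y)=\langle\nabla r(y),h\rangle+3d\,\omega(d),
\]
which gives the bound on the gradients. Replacing $\tilde r$ by its odd part preserves all three properties.
\end{proof}

\section{Proposed Method}\label{sec:method}

\subsection{Gradient Approximations on the Mesh}

Throughout this subsection, $n\ge2$ and $f\in\F_\omega$. We estimate $\nabla f(0)$, and other mesh points are handled by translation. The deterministic scheme treats several coordinates at a time.

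\begin{theorem}\label{th:det}
We have $\err_{\rm det}(2n)\le\Ed(1)$. If $N\ge n^2$ and $q=\min\{n,\ln N\}$, then $\err_{\rm det}(N)\le C\Ed(q)$.
\end{theorem}

\begin{proof}
By \eqref{taylor}, central differences have error at most $\sqrt n\,\omega(\lambda)=\Ed(1)$, as in \cite[Lemma~3.1]{AAS}. In view of \eqref{scale}, this also settles the case $q<6$.

Otherwise let $p=\lfloor q/6\rfloor\ge q/12$, and divide the coordinates into $\lceil n/p\rceil$ blocks of size at most $p$. For a block $I$, let $S$ be the set of $z\in\Lambda$ supported in $I$ with $\|z\|\le\frac32\lambda\sqrt p$. Then
\[
|S|\le e^{9p/4}\Big(\sum_{k\in\Z}e^{-k^2}\Big)^p\le e^{3p}.
\]
Evaluating $f$ on all these sets therefore costs at most $ne^{3p}\le\sqrt N e^{q/2}\le N$.

Let $g_I\in\R^I$ minimize $\max_{z\in S}|f(z)-f(0)-\langle g_I,z\rangle|$. By \eqref{taylor}, the partial gradient $\nabla_If(0)$ makes this maximum at most $\frac94\lambda\sqrt p\,\omega(\lambda\sqrt p)$. Hence $w=g_I-\nabla_If(0)$ satisfies
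\[
\langle w,z\rangle\le\tfrac92\lambda\sqrt p\,\omega(\lambda\sqrt p),\qquad z\in S.
\]
If $w\ne0$, a mesh point $z$ nearest to $\lambda\sqrt p\,w/\|w\|$ belongs to $S$ and has $\langle w,z\rangle\ge\frac12\lambda\sqrt p\,\|w\|$. Thus $\|w\|\le9\omega(\lambda\sqrt p)$. Summing squares over at most $2n/p$ blocks bounds the total error by $9\sqrt2\,\Ed(p)\le C\Ed(q)$.
\end{proof}

The randomized scheme uses randomized rounding \cite{RT}. A \emph{rounding} of $y\in\R^n$ is a random vertex $X$ of a mesh cell containing $y$, with independent coordinates and $\mathbb EX=y$. In particular, $\|X-y\|\le\lambda\sqrt n$.

\begin{algorithm}[ht]
\caption{\textsc{Rounded Random Differences}}\label{alg:grad}
\medskip
Let $q\in[1,n]$, let $R$ be as in \eqref{Rd}, and let $P$ be a positive integer.
\begin{description}
\item[Step 1.] Draw $u_1,\dots,u_P$, each uniform on the unit sphere. Their joint law is specified in Theorem~\ref{th:ran}.
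\item[Step 2.] Given these vectors, draw independent roundings $X_i$ of $8Ru_i$.
\item[Step 3.] Evaluate $b_i=\frac12[f(X_i)-f(-X_i)]$ for $i=1,\dots,P$.
\item[Step 4.] Return a minimizer $g$ of $\max_i|b_i-\langle g,X_i\rangle|$.
\end{description}
\end{algorithm}

The data satisfy $b_i=\langle\nabla f(0),X_i\rangle+r(X_i)$, where
\[
r(x)\coloneqq\tfrac12[f(x)-f(-x)]-\langle\nabla f(0),x\rangle.
\]
This function is odd, belongs to $\F_\omega$, and has $\nabla r(0)=0$. Inequality \eqref{taylor} only gives $|r(X_i)|\le CR\,\omega(R)$. The next lemma gains a factor $\sqrt{q/n}$ in spite of the rounding.

\begin{lemma}\label{lem:conc}
Let $E=\Er(q)$. Let $u$ be uniform on the unit sphere and let $X$ be a rounding of $Y=8Ru$. Then
\[
\Pr\Big(|r(X)|>C(\sqrt q+t)\,\frac{ER}{\sqrt n}\Big)\le4e^{-t^2},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} with $d$ as in \eqref{Rd}. Then $|r-\tilde r|\le ER\sqrt{q/n}$, so it remains to bound $\tilde r(X)$.

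Every vertex $x$ of a closed mesh cell that meets $\B_{8R}$ lies in $\B_{9R}$. At such a vertex,
\[
\|\nabla\tilde r(x)\|\le\omega(9R)+9\omega(d)\le18E.
\]
Let $x^{(i)}=x\pm\lambda e_i$ be the adjacent vertices of the same cell. Each difference $\tilde r(x^{(i)})-\tilde r(x)$ is within $6\bar\omega(d)\lambda^2$ of $\pm\lambda\,\partial_i\tilde r(x)$. By \eqref{Rd},
\begin{equation}\label{discgrad}
\Big(\sum_{i=1}^n\big(\tilde r(x^{(i)})-\tilde r(x)\big)^2\Big)^{1/2}\le18\lambda E+6\bar\omega(d)\lambda^2\sqrt n=24\lambda E.
\end{equation}

Let $\hat r(y)$ be the expectation of $\tilde r$ at a rounding of $y$. This is the multilinear interpolant of $\tilde r$, and it is continuous and odd. Given $Y$, inequality \eqref{discgrad} allows us to apply (F2) to $\pm\tilde r(X)$ with $K=24\lambda E\le24ER/\sqrt n$. Hence
\[
\Pr\big(|\tilde r(X)-\hat r(Y)|>CtER/\sqrt n\big)\le2e^{-t^2}.
\]
Inside a cell, $\nabla\hat r$ is a convex combination, over the vertices $x$, of the vectors with entries $\pm(\tilde r(x^{(i)})-\tilde r(x))/\lambda$. By \eqref{discgrad}, $\hat r$ is therefore $24E$-Lipschitz on $\B_{8R}$. Since $\mathbb E\hat r(Y)=0$, fact (F1) gives
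\[
\Pr\big(|\hat r(Y)|>CtER/\sqrt n\big)\le2e^{-t^2}.
\]
Adding the three estimates proves the lemma.
\end{proof}

\begin{theorem}\label{th:ran}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $q=1$ and $P=n$, and let the $u_i$ be the rows of a Haar-distributed orthogonal matrix. Then Algorithm~\ref{alg:grad} has error at most $C\Er(1)$ with probability at least $2/3$. Thus $\err_{\rm ran}(2n)\le C\Er(1)$.
\item[(b)] If $N\ge n^2$ and $q=\min\{n,\ln N\}$, then $\err_{\rm ran}(N)\le C\Er(q)$. When $q$ exceeds an absolute constant, this is attained with $P=\lfloor e^q/2\rfloor$ and independent $u_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} The matrix with rows $X_i$ is $8RU+W$, where $U$ is orthogonal. Given $U$, the entries of $W$ are independent and centered, and each ranges in an interval of length $\lambda$. For unit vectors $a,b$, Hoeffding's inequality gives $\Pr(\langle Wa,b\rangle>2\lambda\sqrt n)\le e^{-8n}$. By (F3), $\|W\|\le4\lambda\sqrt n\le4R$, except with probability $81^ne^{-8n}<1/6$.

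On this event all singular values of $8RU+W$ are at least $4R$. Step~4 then solves the linear system exactly, and
\[
\|g-\nabla f(0)\|^2\le\frac1{16R^2}\sum_{i=1}^nr(X_i)^2 .
\]
By Lemma~\ref{lem:conc}, the sum has expectation at most $C\Er(1)^2R^2$. Markov's inequality, with failure probability $1/6$, completes the proof.

\medskip\noindent\textbf{(b)} If $q$ is bounded by an absolute constant, we use (a) and \eqref{scale}. Otherwise we make $2P\le N$ evaluations. Put $E=\Er(q)$ and $\kappa=R\sqrt{q/n}\ge\lambda$. Lemma~\ref{lem:conc} with $t=\sqrt{2q}$ shows that, except with probability $2e^{-q}$,
\begin{equation}\label{res}
\max_i|r(X_i)|\le CE\kappa .
\end{equation}
We claim that, with probability tending to one as $q\to\infty$, uniformly in $n$,
\begin{equation}\label{norming}
\max_i\langle w,X_i\rangle\ge\tfrac12\kappa\|w\|\qquad\text{for all }w\in\R^n .
\end{equation}

Fix a unit vector $w$. Then $\langle w,u_i\rangle$ has the law of $\zeta_1/\|\zeta\|$, where $\zeta$ is standard Gaussian. The independent events $\zeta_1\ge\sqrt q/2$ and $\sum_{l\ge2}\zeta_l^2\le2n$ have probabilities at least $(2\pi)^{-1/2}e^{-1-q/4}$ and $1/2$, respectively. Since $q\le n$, together they imply $\zeta_1/\|\zeta\|\ge\frac13\sqrt{q/n}$. Given $u_i$, the variable $\langle w,X_i-8Ru_i\rangle$ is centered and has variance at most $\lambda^2/4$. It is therefore at least $-\kappa$ with probability at least $3/4$. Consequently,
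\[
\Pr(\langle w,X_i\rangle\ge\kappa)\ge e^{-q/4}/20 .
\]
Take a net of the sphere with $\delta=1/(18\sqrt n)$. We have $n\le e^{q/2}$ and $P\ge e^q/4$. The probability that $\max_i\langle w,X_i\rangle<\kappa$ for some $w$ in the net is thus at most
\[
(37\sqrt n)^n\exp\big(-Pe^{-q/4}/20\big)\le\exp\big(e^{q/2}(4+q/4)-e^{3q/4}/80\big),
\]
which tends to zero. Since $\delta\|X_i\|\le9R\delta\le\kappa/2$, the claim follows.

Finally, Step~4 ensures that $w=g-\nabla f(0)$ satisfies $\max_i|\langle w,X_i\rangle|\le2\max_i|r(X_i)|$. Under \eqref{res} and \eqref{norming}, this gives $\|w\|\le CE$.
\end{proof}

\begin{remark}\label{rem:boost}
The success probability can be raised by the device of \cite{NY}. Suppose one run has error at most $\eta$ with probability at least $2/3$, and make $\lceil18\ln(1/\delta)\rceil$ independent runs. By Hoeffding's inequality, more than half of them succeed, except with probability $\delta$. In that case some estimate lies within $2\eta$ of more than half of the estimates, and any such estimate has error at most $3\eta$.
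\end{remark}

\subsection{The Method}

We return to problem \eqref{P} under the following assumptions.

\begin{A}\label{A1}
For each $j\in\J$, $f_j\in\F_{\omega_j}$ for a known modulus $\omega_j$.
\end{A}

\begin{A}\label{A2}
A point $x^0\in\mathcal C$ and a number $\Delta$ are given, and $F_{j_0}(x^0)-\inf F_{j_0}\le\Delta$ for some $j_0\in\J$.
\end{A}

For $\omega_j(t)=L_jt+M_jt^{\beta_j}$, these are Assumptions~1 and~4 of \cite{AAS} with known constants. We write $\overline E_\star(q)$ for the largest value of $E_\star(q)$ over the moduli $\omega_1,\dots,\omega_m$. Algorithm~\ref{alg:main} takes the proximal step of \cite{TFY,AAS} with a fixed regularization parameter. Its only new ingredient is the gradient approximation.

\begin{algorithm}[ht]
\caption{\textsc{Proximal Method with Mesh Evaluations}}\label{alg:main}
\medskip
Let $\epsilon>0$ and $0<\tau\le\min_j\omega_j^{-1}(\epsilon/8)$. Set $\sigma=\epsilon/(2\tau)$, $T=\lfloor4\Delta/(\epsilon\tau)\rfloor+1$ and $k=0$.
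\begin{description}
\item[Step 1.] Let $z^k\in\Lambda$ be nearest to $x^k$. For each $j\in\J$, compute an estimate $g_j^k$ of $\nabla f_j(z^k)$.
\item[Step 2.] Let $x^{k+1}$ minimize
\[
\max_{j\in\J}\big[\langle g_j^k,x-x^k\rangle+h_j(x)-h_j(x^k)\big]+\frac\sigma2\|x-x^k\|^2 .
\]
\item[Step 3.] If $\|x^{k+1}-x^k\|<\tau$ or $k+1=T$, return $x^{k+1}$. Otherwise increase $k$ by one and go to Step~1.
\end{description}
\end{algorithm}

\section{Complexity Analysis}\label{sec:complex}

We first bound the cost of Algorithm~\ref{alg:main}. The rest of the section shows that its requirement on the mesh cannot be weakened.

\begin{theorem}\label{th:up}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that $n\ge2$. Let either $(N,q)=(2n,1)$, or $N\ge n^2$ and $q=\min\{n,\ln N\}$.
\begin{enumerate}
\item[(a)] If $\epsilon\ge C\,\overline E_{\rm det}(q)$, then Algorithm~\ref{alg:main} with the estimates of Theorem~\ref{th:det} returns an $\epsilon$-Pareto critical point after at most $mNT$ evaluations.
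\item[(b)] If $\epsilon\ge C\,\overline E_{\rm ran}(q)$ and $\delta\in(0,1)$, then with the estimates of Theorem~\ref{th:ran} and Remark~\ref{rem:boost} it does so with probability at least $1-\delta$, after at most $mNT\lceil18\ln(mT/\delta)\rceil$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{scale}, $\|\nabla f_j(z^k)-\nabla f_j(x^k)\|\le\omega_j(\lambda\sqrt n)\le\overline E_\star(q)$. For $C$ large enough, all estimates therefore satisfy $\|g_j^k-\nabla f_j(x^k)\|\le\epsilon/8$. In case (b) this holds with probability at least $1-\delta$, by a union bound over at most $mT$ estimates.

Let $s=x^{k+1}-x^k$. The objective in Step~2 is $\sigma$-strongly convex and vanishes at $x^k$. Hence
\[
\langle g_j^k,s\rangle+h_j(x^{k+1})-h_j(x^k)\le-\sigma\|s\|^2,\qquad j\in\J.
\]
If $\|s\|\ge\tau$, then $\omega_j(\|s\|)\le\epsilon\|s\|/(8\tau)$ by \eqref{mod}, and \eqref{taylor} gives
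\[
F_j(x^{k+1})-F_j(x^k)\le-\sigma\|s\|^2+\frac\epsilon8\|s\|+\|s\|\omega_j(\|s\|)\le-\frac{\epsilon}{4\tau}\|s\|^2\le-\frac{\epsilon\tau}4 .
\]
By Assumption~\ref{A2}, this happens fewer than $T$ times. The algorithm thus stops with $\|s\|<\tau$.

The optimality condition of Step~2 \cite[Lemma~3.2]{AAS} provides $\gamma\in\R^m_+$ with $\sum_j\gamma_j=1$, and $w_j\in\partial h_j(x^{k+1})$, such that $\sum_j\gamma_j(g_j^k+w_j)=-\sigma s$. Therefore
\[
\Big\|\sum_j\gamma_j\big(\nabla f_j(x^{k+1})+w_j\big)\Big\|\le\sigma\tau+\frac\epsilon8+\max_j\omega_j(\tau)\le\frac34\epsilon.\qedhere
\]
\end{proof}

For the lower bounds we need a function that vanishes at all evaluation points and yet has a large gradient. The next lemma reduces this to an inequality on pairs of points.

\begin{lemma}\label{lem:vanish}
There is an absolute constant $C_0\ge1$ with the following property. Let $G=\omega(\rho)>0$, let $v$ be a unit vector, and let $Q\subset\R^n$ contain the origin and satisfy
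\begin{equation}\label{pair}
G\,|\langle v,y-z\rangle|\le24\,\|y-z\|\,\omega(\|y-z\|),\qquad y,z\in Q .
\end{equation}
Then some $\psi\in\F_{C_0\omega}$ vanishes on $Q$ and outside $\B_{3\rho}$, has $\nabla\psi=Gv$ on $Q\cap\B_{2\rho}$, and satisfies $\|\nabla\psi\|\le C_0G$ everywhere.
\end{lemma}

\begin{proof}
Let $\varphi(t)=\int_0^t\omega\ge t\omega(t)/2$. The function $\varphi(\|\cdot\|)$ has gradient $\omega(\|x\|)x/\|x\|$, and it belongs to $\F_{5\omega}$. Indeed, let $\|x\|\ge\|y\|$ and $t=\|x-y\|>0$. Then $\|x\|\ge t/2$, and the two gradients differ by at most $2t\,\bar\omega(\|x\|)+\omega(t)\le5\omega(t)$.

For $y\in Q$, put $\ell_y^\pm(x)=G\langle v,y\rangle\pm96\,\varphi(\|x-y\|)$. Let $y,z\in Q$ and $t=\|y-z\|$. Since $\varphi$ is convex and increasing,
\[
\varphi(\|x-y\|)+\varphi(\|x-z\|)\ge2\varphi(t/2)\ge t\omega(t)/4 .
\]
Hence $\ell^-_y\le\ell^+_z$ by \eqref{pair}. Lemma~\ref{lem:insert} gives $\phi\in\F_{C\omega}$ with $\ell_y^-\le\phi\le\ell_y^+$. This forces $\phi(y)=G\langle v,y\rangle$ and $\nabla\phi(y)=0$ for $y\in Q$. Thus $\psi_0\coloneqq G\langle v,\cdot\rangle-\phi\in\F_{C\omega}$ has value $0$ and gradient $Gv$ on $Q$. As $0\in Q$, we get $\|\nabla\psi_0\|\le CG$ and $|\psi_0|\le CG\rho$ on $\B_{4\rho}$.

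Take a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $\B_{2\rho}$ and to $0$ outside $\B_{3\rho}$, with $\|\nabla\chi\|\le C/\rho$ and $\|\nabla^2\chi\|\le C/\rho^2$. Let $\psi=\chi\psi_0$. Then $\|\nabla\psi\|\le CG$, and only the modulus remains to be checked.

Let $t=\|x-y\|$. If $t\ge\rho$, then $\|\nabla\psi(x)-\nabla\psi(y)\|\le CG\le C\omega(t)$. If $t<\rho$, either both gradients vanish or both points lie in $\B_{4\rho}$. In the latter case the product rule bounds the difference by $C\omega(t)+CGt/\rho$, which is at most $C\omega(t)$ by \eqref{mod}.
\end{proof}

We now choose $Q$. Against a deterministic algorithm it is essentially the set of queries. Against a randomized algorithm it is the part of the mesh inside a random slab. Hiding a slope in a random slab is an idea from the lower bounds for noisy oracles \cite{RL,JLGJ}. There the noise erases the slope. Here the values are exact, so the function itself must erase it at the mesh points. This is possible because every $v\in\{\pm n^{-1/2}\}^n$ satisfies
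\begin{equation}\label{lattice}
|\langle v,x\rangle|\le\frac{\|x\|_1}{\sqrt n}\le\frac{\|x\|^2}{\lambda\sqrt n},\qquad x\in\Lambda .
\end{equation}

\begin{lemma}\label{lem:fool}
There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge1$, $N\ge3$, $q=\min\{n,\ln N\}$ and $G=\omega(\rho)>0$. Let $\mathcal H$ be the set of $\psi\in\F_{C_1\omega}$ with $\sup\|\nabla\psi\|\le C_1G$. Consider pairs $(Z,\hat x)$ with $Z\subset\Lambda$, $|Z|\le N$ and $\hat x\in\B_\rho$. Say that $\psi$ \emph{fools} the pair if $\psi=0$ on $Z$ and $\|\nabla\psi(\hat x)\|\ge G/10$.
\begin{enumerate}
\item[(a)] If $G\le\Ed(q)$, every pair is fooled by some $\psi\in\mathcal H$.
\item[(b)] If $G\le\Er(q)$, there is a single probability distribution on $\mathcal H$ under which every pair is fooled with probability at least $9/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $C_1=4\pi C_0$. Suppose first that $G\le2C_0\,\omega(\lambda\sqrt n)$. For $\theta$ uniform in $[0,2\pi]$, let
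\[
\psi(x)=\frac{G\lambda}{2\pi\sqrt n}\sum_{i=1}^n\big[\sin(2\pi x_i/\lambda+\theta)-\sin\theta\big].
\]
This function vanishes on $\Lambda$. Its gradient has norm at most $G$ and Lipschitz constant $2\pi G/(\lambda\sqrt n)$, so $\psi\in\mathcal H$ by \eqref{mod}. Moreover,
\[
\|\nabla\psi(\hat x)\|^2=\tfrac12G^2\big(1+a\cos(2\theta+b)\big),
\]
where $a\in[0,1]$ and $b$ do not depend on $\theta$. This is below $G^2/100$ only if $|\cos(\theta+b/2)|<1/10$, an event of probability less than $1/10$. Both statements follow in this case.

Suppose now that $G>2C_0\,\omega(\lambda\sqrt n)$, so that $\rho\ge\lambda\sqrt n$. Let $\hat z$ be a mesh point nearest to $\hat x$. Then $\hat z\in\B_{2\rho}$. If $Q$ satisfies \eqref{pair} and contains $0$, $\hat z$ and $Z\cap\B_{3\rho}$, the function of Lemma~\ref{lem:vanish} fools the pair, because
\[
\|\nabla\psi(\hat x)\|\ge G-C_0\,\omega(\lambda\sqrt n)\ge G/2.
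\]
Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. For each fixed $x$,
\begin{equation}\label{hoeff}
\Pr\big(|\langle v,x\rangle|>4\sqrt{q/n}\,\|x\|\big)\le2N^{-8}.
\end{equation}
This is Hoeffding's inequality if $q=\ln N$, and the event is empty if $q=n$.

\medskip\noindent\textbf{(a)} Let $Q=Z\cup\{0,\hat z\}$. Since $(N+2)^2N^{-8}<1$, some $v$ avoids the event in \eqref{hoeff} for all differences of points of $Q$. For $y,z\in Q$ and $t=\|y-z\|$, we combine this with \eqref{lattice} and \eqref{mod}:
\[
G|\langle v,y-z\rangle|\le\frac{\Ed(q)}{\sqrt n}\min\Big\{\frac{t^2}\lambda,\,4\sqrt q\,t\Big\}
=t\,\omega(\lambda\sqrt q)\min\Big\{\frac t{\lambda\sqrt q},\,4\Big\}\le4t\omega(t).
\]
Thus \eqref{pair} holds.

\medskip\noindent\textbf{(b)} Let $E$, $R$ and $d$ be as in \eqref{Rd}. Since $G\le E$, we have $\rho\le R$. Define
\[
Q_v\coloneqq\big\{x\in\Lambda:\ |\langle v,x\rangle|\le12R\sqrt{q/n}\big\}.
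\]
Let $y,z\in Q_v$ and $t=\|y-z\|$. If $t\le d$, then \eqref{lattice} and \eqref{Rd} give
\[
G|\langle v,y-z\rangle|\le\frac{Et^2}{\lambda\sqrt n}=\bar\omega(d)t^2\le t\omega(t).
\]
If $t\ge d$, the definition of $Q_v$ and \eqref{Rd} give
\[
G|\langle v,y-z\rangle|\le24ER\sqrt{q/n}=24\,d\,\omega(d)\le24\,t\omega(t).
\]
Thus \eqref{pair} holds, and Lemma~\ref{lem:vanish} provides a function $\psi_v$ that does not depend on the pair. By \eqref{hoeff}, $Q_v$ contains $\hat z$ and $Z\cap\B_{3\rho}$, except with probability $2(N+1)N^{-8}<1/10$.
\end{proof}

The next theorem matches Theorems~\ref{th:det} and~\ref{th:ran}.

\begin{theorem}\label{th:lowgrad}
Let $N\ge3$ and $q=\min\{n,\ln N\}$. Then $\err_\star(N)\ge cE_\star(q)$. Consequently, for every modulus $\omega$, every $\lambda>0$, $n\ge2$ and $N\ge n^2$,
\[
c\Ed(q)\le\err_{\rm det}(N)\le C\Ed(q),\qquad c\Er(q)\le\err_{\rm ran}(N)\le C\Er(q).
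\]
\end{theorem}

\begin{proof}
Let $G=E_\star(q)$. Run the algorithm on the zero function, and let $Z$ be its set of queries and $g$ its output. If $\psi$ fools $(Z,0)$, the algorithm behaves identically on the two functions $\pm\psi/C_1\in\F_\omega$. Their gradients at the origin are opposite, so $g$ has error at least $G/(10C_1)$ on one of them. Lemma~\ref{lem:fool}(a) now gives the deterministic bound.

In the randomized case, draw $\psi$ as in Lemma~\ref{lem:fool}(b) and draw a uniform sign, independently of each other and of the seed. For each seed, the error is at least $G/(10C_1)$ with probability at least $9/20$. By averaging, some fixed function causes this error with probability at least $9/20>1/3$.
\end{proof}

The same obstruction applies to the optimization problem itself.

\begin{theorem}\label{th:low}
Let $n\ge2$, $m\ge1$, $N\ge3$ and $q=\min\{n,\ln N\}$, and let $\omega_1,\dots,\omega_m$ be moduli. Consider any mesh algorithm with budget $N$, deterministic ($\star={\rm det}$) or randomized ($\star={\rm ran}$), and let $0<\epsilon\le c\,\overline E_\star(q)$. Then there are an index $j_0$ and an instance of \eqref{P}, with $h_j\equiv0$, $x^0=0$, $f_j\in\F_{\omega_j}$ and
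\begin{equation}\label{gap}
F_{j_0}(0)-\inf F_{j_0}\le C\epsilon\,\omega_{j_0}^{-1}(C\epsilon),
\end{equation}
on which the output is not $\epsilon$-Pareto critical. In the randomized case this occurs with probability at least $9/20$.
\end{theorem}

\begin{proof}
Let $j_0$ attain $\overline E_\star(q)$ and put $\omega=\omega_{j_0}$. Write $x=(y,x_n)$ with $y\in\R^{n-1}$. By \eqref{E}, replacing $n$ by $n-1$ and $q$ by $\min\{n-1,\ln N\}$ reduces $E_\star$ by a factor of at most $\sqrt2$. For $c=1/(100\sqrt2\,C_1)$, we may thus apply Lemma~\ref{lem:fool} in $\R^{n-1}$ with $G=100C_1\epsilon$ and $\rho=\omega^{-1}(G)$.

Let $H$ be the Huber function with $H(0)=0$ and $\nabla H(y)=2C_1G\,y/\max\{\rho,\|y\|\}$. Its gradients at two points at distance $t$ differ by at most $2C_1G\min\{t/\rho,2\}\le4C_1\omega(t)$. For $\psi\in\mathcal H$, consider the two instances
\[
f_{j_0}(x)=\frac{H(y)\pm\psi(y)}{5C_1},\qquad f_j(x)=2\epsilon x_n\quad(j\ne j_0).
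\]
Then $f_j\in\F_{\omega_j}$ for all $j$. The function $f_{j_0}$ is $G$-Lipschitz and increases along rays in $y$ once $\|y\|\ge\rho$. Hence $f_{j_0}(0)-\inf f_{j_0}\le G\rho$, which is \eqref{gap}.

Run the algorithm on the instance with $\psi=0$. Let $Z$ consist of the $y$-components of its queries, and let $\hat x=(\hat y,\hat x_n)$ be its output. The run is unchanged for every $\psi$ that vanishes on $Z$. There are two cases.
\begin{itemize}
\item If $\|\hat y\|\le\rho$ and $\psi$ fools $(Z,\hat y)$, then $\|\nabla f_{j_0}(\hat x)\|\ge G/(50C_1)=2\epsilon$ for at least one sign.
\item If $\|\hat y\|>\rho$ and $\psi$ fools $(Z,0)$, then $\|\nabla f_{j_0}(\hat x)\|\ge G/5\ge2\epsilon$ for both signs.
\end{itemize}
For such a sign, since $\nabla f_{j_0}$ is orthogonal to $e_n$, every weight vector $\gamma$ satisfies
\[
\Big\|\sum_j\gamma_j\nabla f_j(\hat x)\Big\|^2\ge4\epsilon^2\big[\gamma_{j_0}^2+(1-\gamma_{j_0})^2\big]\ge2\epsilon^2 .
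\]
So $\hat x$ is not $\epsilon$-Pareto critical. We conclude by Lemma~\ref{lem:fool}(a), or by Lemma~\ref{lem:fool}(b) and the averaging used for Theorem~\ref{th:lowgrad}.
\end{proof}

\begin{remark}
If the moduli coincide, one may instead take all objectives equal to $f_{j_0}$. Then every objective is bounded below.
\end{remark}

\begin{remark}
Rotated or irregular stencils do little for deterministic gradient estimation. Suppose that the distinct points among the queries and the origin are merely at least $\lambda$ apart. Choose $v$ as in the proof of Lemma~\ref{lem:fool}(a). Then \eqref{pair} holds on $Z\cup\{0\}$ with $G=\sqrt{n/q}\,\omega(\lambda)$, so the error is still at least $c\sqrt{n/q}\,\omega(\lambda)$. The randomized bound, in contrast, does depend on the mesh. Without rounding, (F1) applied to $r$ shows that central differences of step $\lambda$ along a random orthonormal frame have mean square error at most $C\omega(\lambda)^2$.
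\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Mesh Thresholds in the H\"older Setting}

For $\omega(t)=Lt$, both quantities in \eqref{E} equal $L\lambda\sqrt n$ for every $q$. Neither randomization nor further evaluations then improve the order of the estimate in \cite{AAS}. The case $\beta<1$ is different.

\begin{corollary}\label{cor}
Fix $m\ge1$, $\beta\in(0,1)$ and $M,\Delta,a>0$. Fix also $\epsilon>0$, sufficiently small in terms of $\beta$, $M$ and $\Delta$. Let $\lambda=n^{-a}$ and $\omega_j(t)=Mt^\beta$ for all $j$. Let $N_\star(n)$ be the least budget of a mesh algorithm that returns an $\epsilon$-Pareto critical point on every instance satisfying Assumptions~\ref{A1} and~\ref{A2}, with probability at least $2/3$ if it is randomized. The following hold as $n\to\infty$, with constants depending on the fixed parameters.
\begin{enumerate}
\item[(a)] If $a>\frac1{2\beta}$, then $N_{\rm det}=\mathcal O(n)$. If $\frac12<a<\frac1{2\beta}$, then $\ln N_{\rm det}=\Theta\big(n^{\frac{1-2a\beta}{1-\beta}}\big)$.
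\item[(b)] If $a>\frac1{1+\beta}$, then $N_{\rm ran}=\mathcal O(n)$. If $\frac12<a<\frac1{1+\beta}$, then $\ln N_{\rm ran}=\Theta\big(n^{\frac{2-2a(1+\beta)}{1-\beta}}\big)$.
\item[(c)] If $a<\frac12$, no finite budget suffices when $n$ is large.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\epsilon$ so small that the right-hand side of \eqref{gap} is at most $\Delta$. Let $b$ be the exponent of $n$ displayed in (a) or in (b). By \eqref{Eholder}, $\overline E_\star(q)=M(n^b/q)^{\nu}$, where $\nu>0$ depends only on $\beta$ and $\star$.

If $b<0$, then $\overline E_\star(1)\to0$. Theorem~\ref{th:up} applies with $N=2n$ and $\tau=(\epsilon/(8M))^{1/\beta}$, and $T$ does not depend on $n$.

If $0<b<1$, Theorem~\ref{th:low} forces $\ln N_\star=\Omega(n^b)$. Conversely, for a large constant $K$ and large $n$, the number $N=\lceil\exp(Kn^b)\rceil$ lies between $n^2$ and $e^n$ and satisfies the hypothesis of Theorem~\ref{th:up}.

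Finally, $a<\frac12$ means $b>1$. Then $\overline E_\star(q)\ge\overline E_\star(n)\to\infty$, and Theorem~\ref{th:low} applies to every $N$.
\end{proof}

For example, let $\beta=\frac12$ and $\lambda=n^{-3/4}$. A randomized method then succeeds with $\mathcal O(n)$ evaluations, while every deterministic method needs $\exp(\Omega(\sqrt n))$.

\subsection{The Dimension Factor of PDFPM}

For $m=1$, $h_1\equiv0$ and zero scaling matrices, PDFPM \cite[Algorithm~1]{AAS} proceeds as follows. It has parameters $\alpha\in(0,1)$ and $\sigma_0\ge1$. At $x^k$ it computes a difference approximation $g$ with step $\lambda_k\le\epsilon/(\sigma_k\sqrt n)$, and it stops if $\|g\|<\epsilon/3$. It accepts $x^k-g/\sigma_k$ if the objective decreases by at least $\alpha\|g\|^2/(2\sigma_k)$. Otherwise it doubles $\sigma_k$ and recomputes $g$. The parameter $\sigma_k$ is never reduced.

The finite-difference experiments in \cite{AAS} use central differences with the largest admissible step. For this choice, the bound of \cite[Theorem~4.2]{AAS} is sharp in $n$ and $\epsilon$ simultaneously.

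\begin{proposition}\label{prop:pdfpm}
Let $n\ge2$, $\beta\in(0,1]$ and $\epsilon\in(0,\frac12]$. There is a function $f$ whose gradient is $\beta$-H\"older with an absolute constant, with $f(0)-\inf f=\frac32$, and with the following property. The above version of PDFPM, started at the origin with central differences and $\lambda_k=\epsilon/(\sigma_k\sqrt n)$, performs at least
\[
\tfrac12\big(\sqrt\alpha/4\big)^{1/\beta}\;n^{\frac{1-\beta}{2\beta}}\;\epsilon^{-\frac{1+\beta}\beta}
\]
iterations.
\end{proposition}

\begin{proof}
Fix a smooth $\xi:\R\to[0,1]$ that vanishes on $(-\infty,\frac34]$ and has $\xi(1)=1$. Let $f(y,x_n)=\phi(y)+\eta(x_n)$, where $\phi(0)=\eta(0)=0$ and
\[
\phi(y)=\|y\|^{1+\beta}\sum_{i=1}^{n-1}\xi\Big(\frac{y_i}{\|y\|}\Big),\qquad\eta'(t)=-\epsilon\min\{1,\max\{0,2-\epsilon t\}\}.
\]
The cones $\{y_i\ge\frac34\|y\|\}$ meet only at the origin, so near any $y\neq0$ at most one summand is nonzero. By homogeneity,
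\[
\|\nabla\phi(y)\|\le C\|y\|^\beta,\qquad\|\nabla^2\phi(y)\|\le C\|y\|^{\beta-1}.
\]
It follows that $\|\nabla\phi(y)-\nabla\phi(y')\|\le C\|y-y'\|^\beta$: we use the second bound if $\|y\|\ge2\|y-y'\|$, and the first otherwise. Also, $\eta'$ is $\beta$-H\"older with constant $1$, $\phi\ge0$, and $\inf\eta=-\frac32$.

At the origin, central differences give $g=(\lambda_0^\beta/2,\dots,\lambda_0^\beta/2,-\epsilon)$, so $\|g\|^2\ge n\lambda_0^{2\beta}/8$. Since $\phi\ge0$, a trial step with parameter $\sigma$ decreases $f$ by at most $\epsilon^2/\sigma$. Acceptance thus requires $\|g\|^2\le2\epsilon^2/\alpha$, and hence $\lambda_0^\beta\le4\epsilon/\sqrt{\alpha n}$. Consequently, every accepted step has
\[
\sigma_k\ge\sigma_*\coloneqq\frac\epsilon{\sqrt n}\Big(\frac{\sqrt{\alpha n}}{4\epsilon}\Big)^{1/\beta}.
\]
While $x_n^k\le1/(2\epsilon)$, the last component of $g$ equals $-\epsilon$. The method then does not stop, and an iteration increases $x_n^k$ by at most $\epsilon/\sigma_*$. It therefore performs at least $\sigma_*/(2\epsilon^2)$ iterations, which is the stated number.
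\end{proof}

\begin{remark}
Suppose that we keep the relation $\lambda=\epsilon/(\sigma\sqrt n)$ in Algorithm~\ref{alg:main}, so that $\lambda=2\tau/\sqrt n$. Let $\omega_j(t)=Mt^\beta$, and take the largest $\tau$ allowed by Theorem~\ref{th:up} with $N=2n$. With central differences, the iteration bound $T$ carries the factor $n^{(1-\beta)/(2\beta)}$, as in \cite{AAS}. With Algorithm~\ref{alg:grad}, it carries the factor $n^{(1-\beta)/(2+2\beta)}$, which is below $\sqrt n$ for every $\beta$. By Theorem~\ref{th:low}, in neither case can an algorithm of the same type, with a budget polynomial in $n$, work on a mesh that is coarser by more than a polylogarithmic factor.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined, up to absolute constants and for all budgets $N\ge n^2$, how accurately a gradient can be recovered from values on a mesh. The same quantities decide whether an $\epsilon$-Pareto critical point can be computed from such values. At polynomial cost, the finite-difference estimate of \cite{AAS} is optimal among deterministic schemes up to a logarithmic factor. Randomization lowers its dimension exponent from $1/2$ to $\beta/(1+\beta)$, and no further.

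For budgets between $2n$ and $n^2$, our upper and lower bounds differ by a factor of at most $C\sqrt{\ln n}$. The hard functions are nonconvex, and we do not know the optimal accuracy for convex $f_j$. It also remains open whether a method that does not know the moduli can attain the randomized bound.

\end{document}
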